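# Recovering more gene sets than factors in pathway-based factor models

Claude

*Autonomous unpublished manuscript*

## Abstract

Pathway-based factor models split the loadings into a part spanned by annotated gene sets and a residual attributed to pathways missing from the annotation. We ask whether the missing gene sets can be read off this residual when they far outnumber the factors. Suppose that $r$ unknown, overlapping sets act additively on a fixed number $k$ of factors, alongside an arbitrary library of $q$ known sets, and that $p\gtrsim(q+r)\log r$ genes are measured on $n$ samples. We prove that almost all genes lying in $d$ unknown sets can be annotated correctly if and only if $n/r^{2d/k}\to\infty$. No marker genes are needed, and for $k>2d$ the recovered sets can outnumber the samples. With fewer genes a second threshold appears, which we determine with its exact constant. The proofs rest on an inverse theorem for sumsets of random sets. When marker genes are common and the library is small, the first threshold is attained in polynomial time.

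## 1 Introduction

Transcriptomic studies summarize thousands of genes through a few latent factors, and curated gene sets give these factors a biological meaning. Every library of gene sets is incomplete, so methods such as f-scLVM (Buettner et al., 2017) and PLIER (Mao et al., 2019) leave room for unannotated factors. A new gene set is then suggested by the genes that load heavily on one factor. A model with $k$ factors yields about $k$ such suggestions.

BASIL (Mauri et al., 2026) writes the loadings as $\Lambda=C\Gamma+\Psi$. Here $C$ is the binary matrix of known gene sets, and $\Psi$ is orthogonal to $C$ and is interpreted as the effect of new pathways. In their whole-blood analysis, 606 known sets act on only 8 factors. If the missing sets resemble the known ones, then $\Psi$ also superimposes hundreds of gene sets in a handful of columns. Mauri et al. prove that the prior scale of $\Psi$ vanishes when no new pathway is active. We ask whether, when many are active, they can be separated and their members listed.

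Existing guarantees do not cover this regime. Overlapping variable clustering (Bing et al., 2020) and binary matrix factorization (Slawski et al., 2013) tie the number of sets to the rank. Behr and Munk (2017) allow more sources than dimensions. Their theory fixes the number of sources, needs a pure row for each, and needs all $2^r$ subset sums to be separated. In fixed dimension, that separation is exponentially small in $r$. For $d$-sparse dictionary learning, Garfinkle and Hillar (2019) prove stability from order $r^{d+1}$ observations, using real coefficients in general position, which binary memberships do not supply. The guarantees of Arora et al. (2014) require incoherence and hence growing dimension, and the replica predictions of Kabashima et al. (2016) concern $k$ proportional to $r$.

We give sharp thresholds for fixed $k$ and $r\to\infty$. A loading vector estimated to precision $n^{-1/2}$ carries about $(k/2)\log n$ nats, while naming $d$ sets takes about $d\log r$. If the effects of the sets were known, comparing these numbers would be the capacity calculation for a superposition code (Joseph and Barron, 2012). We show that the same comparison decides recovery when all effects are unknown and a large library has been projected out, even if almost no combination of sets occurs twice. We also find how many genes are needed for this to hold.

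The main difficulty is to exclude a different collection of effects that produces nearly the same sums. Determining a set from all its exact $d$-fold sums is a classical problem (Selfridge and Straus, 1958). We prove a version for random sets that tolerates partial agreement and arbitrary shifts. Its proof uses random subsampling to find a piece of a sumset with a short description, a device also used by Alon and Pham (2025).

## 2 Decoding missing gene sets from the loadings

### 2.1 Setup

The $n\times p$ expression matrix follows

$$
Y=M\Lambda^\top+E,\qquad \Lambda=C\Gamma+SA+\omega Z. \tag{1}
$$

The library $C\in\{0,1\}^{p\times q}$ is known and has rows $c_j$. The missing sets form the unknown matrix $S\in\{0,1\}^{p\times r}$, and their effects are the rows $a_1,\dots,a_r\in\mathbb R^k$ of $A$. The term $\omega Z$ allows gene-specific departures from additivity. The matrices $M$, $A$, $Z$ and $E/\sigma$ have independent standard normal entries, and are independent of each other and of $S$. Writing $P_C$ for the projection onto the column space of $C$, the BASIL residual is $\Psi=(I-P_C)(SA+\omega Z)$.

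We identify row $j$ of $S$ with a set $S_j\subseteq[r]=\{1,\dots,r\}$ of size $d_j$, and put $J_s=\{j:d_j=s\}$. The genes in $J_1$ are called markers. A set used as a subscript denotes a sum, as in $a_e=\sum_{i\in e}a_i$. Apart from $C\Gamma$, the loadings thus follow a linear-Gaussian latent feature model (Griffiths and Ghahramani, 2011).

Fix $d\ge1$. Since the labels of the missing sets are arbitrary, the best achievable accuracy on $J_d$ is

$$
R_d=\sup_{\hat S}\ \mathbb E\max_{\rho}\frac{\#\{j\in J_d:\rho(\hat S_j)=S_j\}}{|J_d|},
$$

where $\hat S$ ranges over estimators and $\rho$ over permutations of $[r]$. It is governed by the resolution $\nu$ and the information margin $\Delta$,

$$
\nu=(\omega^2+1/n)^{1/2},\qquad \Delta=k\log(1/\nu)-d\log r .
$$

### 2.2 Estimation

Let $UDV^\top$ be the rank-$k$ singular value approximation of $Y$. We use the data only through

$$
\hat\Psi=(I-P_C)VD/\sqrt n,
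$$

which is a scalar multiple of the BASIL posterior mean of $\Psi$. Denote its rows by $\hat\psi_j$.

A *candidate* consists of $G\in\mathbb R^{q\times k}$ and $B=(b_1,\dots,b_r)$ with $b_l\in\mathbb R^k$. Given an integer $N$, a set $f\subseteq[r]$ with $|f|\le d$ *fits* gene $j$ if

$$
\|\hat\psi_j-G^\top c_j-b_f\|\le 1/N .
$$

Let $\ell_j(G,B)$ be the smallest size of a fitting set, or $d+1$ if none fits. We solve

$$
\min_{G,B}\ \sum_{j=1}^p\ell_j(G,B), \tag{2}
$$

and take $\hat S_j$ to be a smallest fitting set, or the empty set if none fits. The matrix $G$ undoes the distortion that projecting out $C$ causes in $SA$. Criterion (2) is a binary, truncated version of the total sparsity criterion studied by Garfinkle and Hillar (2019). We set

$$
N=\big\lceil (r^de^{\Delta'})^{1/k}\big\rceil, \tag{3}
$$

with default $\Delta'=\tfrac12\min(\Delta,\log r)$. The method uses $k$ and $r$, but not the sizes $d_j$.

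### 2.3 Theoretical support

Limits are taken as $r\to\infty$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The relations $x\lesssim y$ and $x\ll y$ mean $x=O(y)$ and $x=o(y)$, and $x\asymp y$ means $x\lesssim y\lesssim x$.

**Assumption 1.** The values $k$ and $\sigma>0$ are fixed, $n\to\infty$, $0\le\omega\le1$, $q+r\ll p$ and $\log(q+1)\lesssim\log r$. The matrices $C$ and $\Gamma$ are deterministic, with $\|C\Gamma\|\lesssim\sqrt p$.

The library may be nested, redundant or empty. The ratio of $n$ to $p$ is unrestricted.

**Assumption 2.** The sizes $d_j$ are deterministic and bounded by a constant $\bar d$, and $|J_d|\asymp p$. The sets $S_j$ are independent and, for a constant $\kappa\ge1$,

$$
\kappa^{-1}\le\binom r{d_j}\Pr(S_j=e)\le\kappa\qquad\text{whenever }|e|=d_j .
$$

This allows sets of unequal size, memberships that depend on the known annotation, and a complete absence of markers.

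**Theorem 1.** *Under Assumptions 1 and 2, the following hold.*

1. *If $\Delta\to\infty$ and $p\Delta\gg(q+r)\log r$, then $R_d\to1$. More precisely, after one relabelling, estimator (2) recovers $S_j$ for all but $o_P(p)$ of the genes with $d_j\le d$.*
2. *If $\limsup\Delta<\infty$, then $\limsup R_d<1$.*
3. *If $\Delta\to-\infty$, then $R_d\to0$.*

*Parts 2 and 3 remain true if $M$, $\Gamma$ and $A$ are revealed.*

In particular, when $\omega=0$ and $p\gtrsim(q+r)\log r$,

$$
R_d\to1\quad\text{if and only if}\quad n/r^{2d/k}\to\infty .
$$

The number of factors sets the exponent in the sample size, and places no bound on the number of recoverable sets. If $k\log(1/\nu)/\log r\to\theta$, the condition $q+r\ll p$ already suffices: $R_d\to1$ for $d<\theta$ and $R_d\to0$ for $d>\theta$. Genes therefore become decodable in order of their number of memberships.

Close to the threshold, learning $A$ has a cost. The next result identifies it.

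**Theorem 2.** *Under Assumptions 1 and 2, let every $S_j$ be a uniform $d$-subset of $[r]$, with $d\ge2$. Suppose $q\ll r$ and $\Delta\to\infty$. Then*

$$
\liminf\frac{p\Delta}{r\log r}>d-1\ \Longrightarrow\ R_d\to1,
\qquad
\limsup\frac{p\Delta}{r\log r}<d-1\ \Longrightarrow\ \limsup R_d<1 .
$$

*In the first case, estimator (2) succeeds with $\Delta'=\min\{\Delta-\sqrt\Delta,\ \sqrt{\log r}+dr\log r/p\}$.*

In terms of the mean set size $\bar m=dp/r$, this boundary is

$$
\nu^{-k}=r^{\,d+\{d(d-1)+o(1)\}/\bar m}.
$$

The correction matters when the sets contain fewer than order $\log r$ genes.

Our general guarantee uses a global minimizer of (2). Markers permit a fast alternative, which clusters the rows of $\hat\Psi$ into $r$ small balls and decodes each gene from sums of the centers.

**Proposition 1.** *Under Assumptions 1 and 2, let $\Delta\to\infty$, $p\gtrsim(q+r)\log r$ and $|J_1|\asymp p$. Suppose that either $q=0$, or $k>2d$ and $q/p\ll r^{-2d/k}$. Then the conclusion of Theorem 1, part 1, is attained in polynomial time.*

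## 3 An inverse theorem for random sumsets

Rounding the loadings to a grid turns approximate fits into equations in a finite group. Let $\mathbb G$ be an abelian group of order $g\in[r^d,r^{d+1}]$, and put $\delta=r^d/g$. Let $\alpha_1,\dots,\alpha_r$ be independent elements of $\mathbb G$ with $\Pr(\alpha_i=x)\le\kappa_0/g$ for a constant $\kappa_0$. For $\mathcal B\subseteq\mathbb G$, write $s\mathcal B$ for the set of sums of $s$ elements of $\mathcal B$, with repetition allowed and $0\mathcal B=\{0\}$.

A *labelling* is a map $\pi:\mathcal B\to[r]\cup\{*\}$, where $*$ means unlabelled. An $s$-set $e\subseteq[r]$ is *bad* for the shift $u\in\mathbb G$ if there are $\beta_1,\dots,\beta_s\in\mathcal B$ with

$$
\alpha_e=u+\beta_1+\dots+\beta_s,\qquad \{\pi(\beta_1),\dots,\pi(\beta_s)\}\ne e .
$$

**Theorem 3.** *There are $K,c>0$, depending only on $d$ and $\kappa_0$, such that the following holds with probability tending to one. For every $\zeta\in[r^{-1/3},1]$, every $\mathcal B\subseteq\mathbb G$ with $|\mathcal B|\le r$ has a labelling with two properties.*

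1. *The differences $\alpha_{\pi(\beta)}-\beta$, over labelled $\beta$, take at most $1/\zeta$ values.*
2. *For every $u\in\mathbb G$ and $1\le s\le d$, at most $K\epsilon r^s$ sets of size $s$ are bad, where*

$$
\epsilon=\zeta+\delta/\zeta\quad(d=1),\qquad \epsilon=\delta+\zeta^c\log^2r\quad(d\ge2).
$$

The term $\delta$ is the rate of chance coincidences. Beyond that rate and the error involving $\zeta$, a set can imitate the sums of the $\alpha_i$ only by containing translated copies of them. One labelling serves all shifts at once, which is what lets us handle an arbitrary library.

## 4 Discussion

Under an additive model, the residual of a pathway-based factor analysis determines far more gene sets than its rank suggests. The information lies in the fine arithmetic of the loadings, so it is sensitive to departures from additivity. Theorem 1 quantifies this: recovery on $J_d$ requires $\omega\ll r^{-d/k}$, however many samples are collected.

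The results are asymptotic, and we have not assessed the method on expression data. Three questions remain open. We do not know whether the threshold can be reached efficiently without markers. We take $r$ as known. Finally, sets of bounded size, for which $p\asymp r$, fall outside Assumption 1.

# Supplementary Material

Positive constants $K$ and $c$ may change between occurrences. Statements about random counts, such as "all but $o(p)$ genes", hold with probability tending to one. Propositions 2–5 are proved in Section S.2.

## S.1 Proofs of the main results

### Proof of Theorem 3

Work on the event of Proposition 4, and let $\mu$ be as in its part (b). For $u\in\mathbb G$, put

$$
\mathcal B_u=\{\beta\in\mathcal B:u+\beta\in\{\alpha_1,\dots,\alpha_r\}\}.
$$

If $u\ne u'$, each element of $\mathcal B_u\cap\mathcal B_{u'}$ gives a different solution of $\alpha_i-\alpha_{i'}=u-u'$. Hence $|\mathcal B_u\cap\mathcal B_{u'}|\le\mu$.

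We construct $\pi$ greedily. While some $\mathcal B_u$ has at least $\zeta r$ unlabelled elements, give each such element $\beta$ a label $i$ with $\alpha_i=u+\beta$. There are at most $1/\zeta$ rounds, which proves property 1. Let $\theta_sr^s$ be the maximum, over $u$, of the number of bad $s$-sets.

*Singletons.* Fix $u$. At most $\mu$ indices $i$ share the value $\alpha_i$ with another index. The other bad indices correspond to distinct elements $\alpha_i-u\in\mathcal B_u$. Each of these is unlabelled, or was labelled in a round with shift $u'\ne u$. Therefore $\theta_1r\le\mu+\zeta r+\mu/\zeta$. Since $\mu\le K(r^2/g+\log^2r)$ and $\zeta\ge r^{-1/3}$,

$$
\theta_1\le K\{\zeta+r/(g\zeta)\}.
$$

This settles $d=1$, and gives $\theta_1\le K\zeta$ when $d\ge2$.

*Larger sets.* Fix $2\le s\le d$ and $u$. For each bad $s$-set $e$, choose a witnessing tuple $f(e)\in\mathcal B^s$. We split the bad sets into two classes.

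The first class contains those $e$ for which deleting one entry $\beta$ of $f(e)$ leaves a tuple $f'$ with label set $e\setminus\{i\}$, for some $i\in e$. Then $\pi(\beta)\ne i$. The tuple $f'$ determines $e\setminus\{i\}$, and $\{i\}$ is bad for the shift $u+\sum f'-\alpha_{e\setminus\{i\}}$, which also depends only on $f'$. There are at most $r^{s-1}$ tuples $f'$, so this class has at most $\theta_1r^s$ members.

Let $\mathcal H$ be the second class. If $e\in\mathcal H$ contains $i$ and $f(e)$ contains $\beta$, then $e\setminus\{i\}$ is bad for the shift $u+\beta-\alpha_i$. Each pair $(i,\beta)$ thus occurs for at most $\theta_{s-1}r^{s-1}$ members of $\mathcal H$. Proposition 5 gives

$$
\theta_s\le\theta_1+K\big\{r^s/g+\max(\theta_{s-1},\zeta)^{1/(2s+1)}\log r\big\}.
$$

For $s<d$ we have $r^s/g\le1/r\le\zeta$, so induction yields $\theta_s\le K\zeta^c\log^2r$. The last step gives $\theta_d\le K(\delta+\zeta^c\log^2r)$. ∎

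### Proof of Theorem 1, part 1

Put $\mathbb G=(\mathbb Z/N\mathbb Z)^k$, so that $g=N^k$. By (3),

$$
N\nu\to0,\qquad 1/r\le\delta\to0,\qquad p\log(1/\delta)\gg(q+r)\log r. \tag{S.1}
$$

By Proposition 2, $\hat\psi_j=G_*^\top c_j+H^\top a_{S_j}+w_j$, and $\|w_j\|\le1/N$ for all but $o(p)$ genes. The candidate $(G_*,AH)$, and hence the minimizer of (2), satisfies

$$
\sum_j\ell_j(G,B)\le\sum_j\min(d_j,d+1)+o(p). \tag{S.2}
$$

We show that every candidate satisfying (S.2) recovers the memberships.

*Step 1: discretization.* Write $\langle x\rangle=\lfloor Nx\rfloor\bmod N$, taken coordinatewise, and set $\alpha_i=\langle a_i\rangle$. A standard normal vector reduced modulo one has bounded density, so Theorem 3 and Proposition 4 apply. Condition on an $A$ for which their conclusions hold. Take $\zeta=\delta^{1/3}$ if $d=1$ and $\zeta=r^{-1/3}$ otherwise, and fix the resulting labelling of each $\mathcal B$. These labellings do not depend on $S$.

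Given a candidate, put $\beta_l=\langle H^{-\top}b_l\rangle$ and $\mathcal B=\{\beta_1,\dots,\beta_r\}$. Round the entries of $(G-G_*)H^{-1}$ down to multiples of $1/\{N(q+1)\}$, call the result $\Theta$, and put $u_j=\langle\Theta^\top c_j\rangle$. We call $(\mathcal B,(u_j))$ the *code* of the candidate.

Because $C$ has integer entries, $(u_j)$ depends only on $\Theta$ modulo one. It therefore belongs to a deterministic list of at most $\{N(q+1)\}^{qk}$ sequences. The total number of codes is at most $\exp\{K(q+r)\log r\}$.

Suppose $\|w_j\|\le1/N$ and $f$ fits gene $j$. Multiplying the residual by $H^{-\top}$ gives $\|a_{S_j}-\Theta^\top c_j-H^{-\top}b_f\|\le K/N$. Hence

$$
\alpha_{S_j}=u_j+z+\sum_{l\in f}\beta_l\quad\text{for some }z\in\mathcal Z, \tag{S.3}
$$

where $\mathcal Z\subseteq\mathbb G$ is a fixed set of bounded size that absorbs the rounding errors.

*Step 2: a uniform bound on false fits.* For a given code, call gene $j$

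- *short* if $\alpha_{S_j}\in u_j+\mathcal Z+t\mathcal B$ for some $0\le t<\min(d_j,d+1)$;
- *mislabelled* if $1\le d_j\le d$ and $S_j$ is bad for some shift in $u_j+\mathcal Z$.

For a fixed code, these events are independent across genes. By Proposition 4(a), with $s=d_j$,

$$
\Pr(j\text{ short}\mid A)\le K\max_{t<\min(s,d+1)}r^{t-s}(r^s/g+\log^sr)\le K\big(\delta\,1_{\{d_j>d\}}+r^{-1/2}\big). \tag{S.4}
$$

By Theorem 3, $\Pr(j\text{ mislabelled}\mid A)\le K\epsilon$. Both bounds are at most $K\delta^c$.

For fixed $\eta>0$, the probability that at least $\eta p$ genes are short or mislabelled is at most $2^p(K\delta^c)^{\eta p}$. By (S.1), this tends to zero even after summing over all codes. Call a gene *regular* if it is neither short nor mislabelled and $\|w_j\|\le1/N$. Uniformly over candidates, all but $o(p)$ genes are regular.

*Step 3: recovery.* By (S.3), every regular gene has $\ell_j\ge\min(d_j,d+1)$. Under (S.2), equality must hold for all but $o(p)$ genes. Define $\hat\pi(l)=\pi(\beta_l)$. A regular gene with $\ell_j=d_j\le d$ satisfies $\hat\pi(\hat S_j)=S_j$, again by (S.3). Proposition 3(c) replaces $\hat\pi$ by a permutation. ∎

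### Proof of Theorem 1, parts 2 and 3

*A simpler experiment.* Suppose we observe

$$
X_j=a_{S_j}+\xi_j,\qquad \xi_j\overset{\text{iid}}{\sim}N_k(0,v^2I),\qquad v^2=\omega^2+\sigma^2/(2n)\asymp\nu^2. \tag{S.5}
$$

Draw $M$ independently. When $M^\top M\preceq2nI$, which has probability tending to one, add independent $N_n\{0,\sigma^2I-\sigma^2MM^\top/(2n)\}$ noise to each $M(\Gamma^\top c_j+X_j)$. This reproduces the columns of $Y$. It therefore suffices to bound randomized estimators based on $(X,A)$.

*Removing the permutation.* Condition on $X$, $A$ and the randomization. The $S_j$ remain independent. Let $\chi_j=\max_e\Pr(S_j=e\mid X_j,A)$. We use a sample compression argument (Littlestone and Warmuth, 1986).

Among the genes of $J_d$ matched by a permutation $\rho$, choose a subset $T$ of size at most $r$ whose sets $\hat S_j$ have the same union. The restriction of $\rho$ to this union is determined by $(S_j)_{j\in T}$ and a *description*, consisting of $T$ and one of $d!$ orderings for each $j\in T$. There are at most $(ep/r)^r(d!)^r=e^{o(p)}$ descriptions.

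Given a description and $(S_j)_{j\in T}$, each other gene has at most one predicted value. By Hoeffding's inequality, the number of correct predictions exceeds $\sum_{J_d}\chi_j+\eta p$ with probability at most $e^{-2\eta^2p}$. A union bound and $r\ll p$ give

$$
R_d\le\max_{j\in J_d}\mathbb E\chi_j+o(1).
$$

Here $\mathbb E\chi_j$ is the best success probability for decoding one gene with $A$ known.

*Part 3.* Let $\varphi_v$ be the density of $\xi_j$. For $L\ge1$,

$$
\mathbb E\chi_j\le\Pr(\|X_j\|>L)+\mathbb E\int_{\|x\|\le L}\max_e\Pr(S_j=e)\varphi_v(x-a_e)\,dx\le K(L^{-2}+L^ke^{\Delta}).
$$

Let $\Delta\to-\infty$ and then $L\to\infty$.

*Part 2.* By Assumption 2, every decoder has error probability at least $\kappa^{-1}$ times its error under a uniform $S_j$. Under the uniform law, choosing the nearest $a_e$ is optimal. The event $\{\|X_j\|\le1,\ \|\xi_j\|>v\}$ has probability at least $c$.

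On this event, condition on $S_j$, $(a_i)_{i\in S_j}$ and $\xi_j$. Let $F$ count the $d$-sets $e$ disjoint from $S_j$ with $\|a_e-X_j\|\le v$. Then $\mathbb EF\asymp r^dv^k\asymp e^{-\Delta}\gtrsim1$. For $e\ne e'$, the pair $(a_e,a_{e'})$ has a bounded joint density, so $\mathbb EF^2\le\mathbb EF+K(\mathbb EF)^2$. Hence $\Pr(F\ge1)\ge c$, and the nearest sum is wrong whenever $F\ge1$. ∎

### Proof of Theorem 2

*Sufficiency.* The stated $\Delta'$ satisfies $\Delta'\to\infty$, $\Delta'\ll\log r$ and $\Delta-\Delta'\to\infty$. For some $\lambda<1$ and all large $r$,

$$
(d-1)r\log r\le\lambda p\Delta'. \tag{S.6}
$$

Thus $N\nu\to0$ and $\delta\sim e^{-\Delta'}=r^{-o(1)}$. We keep (S.2) and Step 1 above, but take $\zeta=(\delta/\log^2r)^{1/c}=r^{-o(1)}$, with $c$ from Theorem 3.

A gene is now mislabelled with probability at most $K\delta$. By (S.4), it is short with probability at most $Kr^{-1/2}$. Since $q+r\ll p$, the union bound of Step 2 shows that every code has $o(p)$ short genes. By (S.2), the minimizer has $\ell_j=d$ for all but $o(p)$ genes.

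To control mislabelling, we count codes according to the number $m$ of indices in $[r]$ missed by $\pi(\mathcal B)$. Such a set $\mathcal B$ is specified by three pieces of information:

- a list of at most $1/\zeta$ translations;
- for each index, either the fact that it is missed or the translation of one preimage;
- at most $m$ remaining elements.

Since $\sum_{t\le m}\binom gt\le e^r(g/r)^m$, there are at most

$$
(g+1)^{1/\zeta}(1+1/\zeta)^re^r(g/r)^m=\exp\{(d-1)m\log r+o(r\log r)\}
$$

such sets. The sequences $(u_j)$ contribute a factor $\exp\{o(r\log r)\}$, because $q\ll r$. By (S.6), the number of codes with a given $m$ is at most $\exp\{(\lambda m/r+o(1))p\Delta'\}$.

For one code, the probability of more than $(\lambda m/r+\eta)p$ mislabelled genes is at most

$$
2^p(K\delta)^{(\lambda m/r+\eta)p}=\exp\{-(\lambda m/r+\eta-o(1))p\Delta'\}.
$$

Summing over codes and over $m$ shows that every code has at most $\lambda pm/r+o(p)$ mislabelled genes.

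Now consider the code of the minimizer. By Proposition 3, at least $pm/r-o(p)$ sets $S_j$ contain a missed index. By (S.3), each such gene with $\ell_j=d$ and $\|w_j\|\le1/N$ is mislabelled. Therefore

$$
pm/r\le\lambda pm/r+o(p).
$$

It follows that $m=o(r)$, so only $o(p)$ genes are mislabelled. Step 3 completes the argument.

*Necessity.* Suppose $R_d\to1$ along a subsequence. In experiment (S.5), with $A$ hidden, some randomized estimator then has $\rho(\hat S_j)=S_j$ for all but $o(p)$ genes and some permutation $\rho$.

Put $\varepsilon=r^{-d/k}$, so that $v\ll\varepsilon$. Choose $\hat A$ to maximize the number of genes with $\|X_j-\hat a_{\hat S_j}\|_\infty\le\varepsilon$. The relabelled truth fits all but $o(p)$ genes, so $\hat A$ does too. The errors $z_i=\hat a_{\rho^{-1}(i)}-a_i$ then satisfy $\|z_{S_j}\|_\infty\le2\varepsilon$ for all but $o(p)$ genes.

For each coordinate $h$ and each sign, the set $\{i:\pm z_{ih}>2\varepsilon\}$ contains $S_j$ for only $o(p)$ genes. By Proposition 3(a), it has size $o(r)$. Fix $\eta\in(0,1)$, and let $\mathcal E$ be the event that at least $(1-\eta)r$ of the $a_i$ lie within sup-distance $2\varepsilon$ of a row of $\hat A$. Under the joint law $P$ of $(A,X)$, we have shown that $P(\mathcal E)\to1$.

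Let $Q$ keep the law of $A$ but make the $X_j$ independent standard normal vectors, independent of $A$. Under $Q$, $\hat A$ is independent of $A$, so

$$
Q(\mathcal E)\le2^r\{r(4\varepsilon)^k\}^{(1-\eta)r}=2^r(4^kr^{1-d})^{(1-\eta)r}.
$$

The data processing inequality yields

$$
\mathrm{KL}(P\|Q)\ge P(\mathcal E)\log\{1/Q(\mathcal E)\}-\log2\ge(1-\eta-o(1))(d-1)r\log r .
$$

For an upper bound, let $f_A(x)=\binom rd^{-1}\sum_e\varphi_v(x-a_e)$ be the density of $X_1$ given $A$. Given $S_1$ with $|e\setminus S_1|=s$, we have $\mathbb E\varphi_v(X_1-a_e)=\{4\pi(s+v^2)\}^{-k/2}$. Hence $\mathbb Ef_A(X_1)\le K(e^\Delta+1)$. By Jensen's inequality,

$$
\mathrm{KL}(P\|Q)=p\,\mathbb E\log\{f_A(X_1)/\varphi_1(X_1)\}\le p(\Delta+K).
$$

Since $\Delta\to\infty$ and $\eta$ is arbitrary, $\liminf p\Delta/(r\log r)\ge d-1$ along the subsequence. ∎

### Proof of Proposition 1

Each column of $S$ has independent entries with means and variances at most $K/r$. Hence $\mathbb E\|P_CSA\|_F^2\le K(p/r+q)$. Proposition 2 gives $\hat\Psi=SAH+W'$ with $\|W'\|_F^2=O_P(p\bar\nu^2)$, where $\bar\nu=\nu$ if $q=0$ and $\bar\nu^2=\nu^2+1/r+q/p$ otherwise.

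By hypothesis, $r^d\bar\nu^k\to0$. Define $N$ by (3), using $\bar\nu$ in place of $\nu$. Then (S.1) holds and $N\bar\nu\to0$. It suffices to find $B$ such that $(0,B)$ satisfies (S.2), because decoding then takes $O(pr^d)$ operations.

Put $h=1/\{(7d+1)N\}$ and discard the rows with $\|\hat\psi_j\|\le h$. This removes all but $o(p)$ genes of $J_0$, and only $o(p)$ genes of $J_1$. All but $o(p)$ of the remaining markers can be covered by $r$ balls of radius $2h$ centered at remaining rows.

For any finite metric space, the 3-approximation of Charikar et al. (2001) finds in polynomial time $r$ balls of radius $3t$ that cover at least as many points as any $r$ balls of radius $t$. Apply it with $t=2h$, and let $B$ contain the centers.

A covered gene with $d_j\ge2$ has $\ell_j(0,B)\le1$, so it is not regular. By Step 2 there are only $o(p)$ such genes. Thus all but $o(p)$ markers are covered. By Proposition 3(a), all but $o(r)$ of the vectors $H^\top a_i$ lie within $7h$ of a center.

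By Proposition 3(b) and $h\to0$, all but $o(p)$ genes have three properties: $S_j$ avoids the exceptional indices, $\|w_j'\|\le h$, and the vectors $H^\top a_i$, $i\in S_j$, are more than $14h$ apart. If $d_j\le d$, such a gene is within $(7d+1)h=1/N$ of a sum of $d_j$ distinct centers. This proves (S.2). ∎

## S.2 Auxiliary results

**Proposition 2.** *Under Assumptions 1 and 2, if $\nu\to0$, then*

$$
\hat\Psi=(I-P_C)(SAH+W)=CG_*+SAH+W,
$$

*where $\|W\|_F^2=O_P(p\nu^2)$ and, with probability tending to one, $\|H\|+\|H^{-1}\|\le K$.*

*Proof.* We have $\mathbb E\|S^\top S\|_F^2=\sum_{j,j'}\mathbb E|S_j\cap S_{j'}|^2\lesssim p+p^2/r$, so $\|S\|^2\le\|S^\top S\|_F=o_P(p)$. Given $S$, the entries of $A^\top S^\top SA$ have variance at most $2\|S^\top S\|_F^2$. Those of $(C\Gamma)^\top SA$ are centered, with variance at most $\|C\Gamma\|^2\|S\|^2$. Since $\|\omega Z\|=o_P(\sqrt p)$,

$$
\Lambda^\top\Lambda=(C\Gamma)^\top C\Gamma+\Big(\sum_jd_j\Big)I_k+o_P(p).
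$$

All singular values of $\Lambda$ are therefore of order $\sqrt p$.

The singular values of an $m\times m'$ standard Gaussian matrix, $m\ge m'$, lie within $\sqrt{m'}+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35). It follows that the diagonal entries of $D$ are of order $\sqrt{np}$, that $\|E^\top M\|=O_P(\sqrt{np})$, and that $\|E^\top E-n\sigma^2I\|=O_P(p+\sqrt{np})$.

Let $P_\Lambda$ project onto the columns of $\Lambda$. From $Y^\top YV=VD^2$,

$$
(I-P_\Lambda)V(D^2-n\sigma^2I)=(I-P_\Lambda)(E^\top M\Lambda^\top+E^\top E-n\sigma^2I)V .
$$

The right side has norm $O_P(p\sqrt n)$, so $\|(I-P_\Lambda)V\|=O_P(n^{-1/2})$. Hence $VD/\sqrt n=\Lambda H+W_0$ with $\|W_0\|_F^2=O_P(p/n)$. Both $\Lambda$ and $\Lambda H$ have singular values of order $\sqrt p$, which bounds $H$ and $H^{-1}$. Take $W=W_0+\omega ZH$, and choose $G_*$ with $CG_*=-P_C(SAH+W)$. ∎

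**Proposition 3.** *Under Assumptions 1 and 2, with probability tending to one, $\#\{j\in J_s:S_j\subseteq I\}$ is within $\sqrt{pr}$ of its mean for all $I\subseteq[r]$ and $s\le\bar d$. This has three consequences.*

*(a) If $s\ge1$, $|J_s|\asymp p$, and $S_j\subseteq I$ for only $o(p)$ genes of $J_s$, then $|I|=o(r)$.*

*(b) If $|I|=o(r)$, then only $o(p)$ sets $S_j$ meet $I$.*

*(c) If a map $\hat\pi:[r]\to[r]\cup\{*\}$ satisfies $\hat\pi(\hat S_j)=S_j$ for all but $o(p)$ genes with $d_j\le d$, then so does some permutation.*

*Proof.* By Hoeffding's inequality, the first claim fails with probability at most $2\bar d\,2^re^{-2r}$. Note that $\sqrt{pr}=o(p)$. Part (a) follows from $\Pr(S_j\subseteq I)\ge\kappa^{-1}\binom{|I|}s/\binom rs$. Part (b) follows by taking complements and using $\Pr(S_j\cap I\ne\emptyset)\le\kappa\bar d|I|/r$.

For (c), let $I_0$ contain the indices with no preimage under $\hat\pi$, and $I_2$ those with at least two. Part (a) gives $|I_0|=o(r)$, and counting gives $|I_2|\le|I_0|$. Choose a permutation that agrees with $\hat\pi$ on all unique preimages. It preserves $\hat\pi(\hat S_j)=S_j$ whenever $S_j$ avoids $I_2$. Now apply (b). ∎

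The last two results use the setting of Section 3.

**Proposition 4.** *For fixed $\bar d\ge d$, the following hold with probability tending to one.*

*(a) For $1\le s\le\bar d$, $\ \max_x\#\{e:|e|=s,\ \alpha_e=x\}\le K(r^s/g+\log^sr)$.*

*(b) $\mu:=\max_x\#\{(i,i'):i\ne i',\ \alpha_i-\alpha_{i'}=x\}\le K(r^2/g+\log^2r)$.*

*(c) For all integers $m\ge1$ and $1\le s\le d$, and all $\mathcal X,\mathcal B_0\subseteq\mathbb G$ of size at most $m$,*

$$
\#\{i:\alpha_i\in\mathcal X+s\mathcal B_0\}\le K\big(r|\mathcal X||\mathcal B_0|^s/g+m\log r\big).
$$

*Proof.* Let $T_i\in[0,1]$ be adapted variables whose conditional means sum to at most a constant $b$. Since $e^x\le1+2x$ on $[0,1]$,

$$
\Pr\Big(\sum_iT_i\ge2b+t\Big)\le e^{-t}. \tag{S.7}
$$

For (a), put $L_0=1$ and $L_s=2\kappa_0r^s/g+2L_{s-1}\log g$, so that $L_s\le K(r^s/g+\log^sr)$. We show by induction that the maximum is at most $L_s$.

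Fix $x$, and count the solutions $e$ whose largest element is $i$. Given $\alpha_1,\dots,\alpha_{i-1}$, this count has mean at most $\kappa_0r^{s-1}/g$. Truncate it at $L_{s-1}$, divide by $L_{s-1}$, and apply (S.7) with $t=2\log g$. After a union bound over $x$, all truncated totals are at most $L_s$, except with probability $1/g$. The truncation has no effect when the bound for $s-1$ holds.

For (b), count the pairs whose larger index is $i$. This count has conditional mean at most $2\kappa_0r/g$, and it is at most $2L_1$ on the event in (a). The same argument applies.

For (c), apply (S.7) to the indicators of $\alpha_i\in\mathcal X+s\mathcal B_0$, with $t=3m\log(g+1)$. There are at most $(g+1)^{2m}$ pairs of sets. The total failure probability is at most $d\sum_{m\ge1}(g+1)^{-m}=d/g$. ∎

**Proposition 5.** *Suppose Proposition 4(c) holds. Let $2\le s\le d$, $\gamma\in[1/r,1]$, $u\in\mathbb G$ and $|\mathcal B|\le r$. Let $\mathcal H$ be a family of $s$-sets $e$, each with a tuple $f(e)\in\mathcal B^s$ satisfying $\alpha_e=u+\sum f(e)$. Assume that, for each pair $(i,\beta)$, at most $\gamma r^{s-1}$ members have $i\in e$ and $\beta\in f(e)$. Then*

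$$
|\mathcal H|\le K\big(r^s/g+\gamma^{1/(2s+1)}\log r\big)r^s .
$$

*Proof.* Put $\eta=\gamma^{1/(2s+1)}$ and $L=\lceil\eta^{-s}\rceil\le2\eta^{-s}\le2\eta r$. Form $\mathcal B_0$ by keeping each element of $\mathcal B$ independently with probability $\eta$. Independently draw uniform $(s-1)$-sets $h_1,\dots,h_L\subseteq[r]$, and put $\mathcal X=\{u-\alpha_{h_t}:t\le L\}$. We bound the expectation of

$$
F=\#\{i:\alpha_i\in\mathcal X+s\mathcal B_0\}
$$

over these choices in two ways.

Fix $i$. Call $t$ *active* if $i\notin h_t$ and $h_t\cup\{i\}\in\mathcal H$, and let $x_i$ be the probability of this event. Then

$$
\sum_ix_i=s|\mathcal H|\Big/\binom r{s-1}\ge|\mathcal H|/r^{s-1}.
$$

The index $i$ is counted by $F$ whenever some active tuple $f(h_t\cup\{i\})$ has all its entries in $\mathcal B_0$.

By hypothesis, the probability that two active tuples share an entry is at most $L^2s\gamma r^{s-1}/\binom r{s-1}\le K\eta$. When no two share an entry, the active tuples are retained independently, each with probability at least $\eta^s$. Thus $i$ is missed with probability at most

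$$
K\eta+(1-x_i\eta^s)^L\le K\eta+e^{-x_i}\le K\eta+1-x_i/2 .
$$

Summing over $i$ gives $\mathbb EF\ge|\mathcal H|/(2r^{s-1})-K\eta r$.

On the other hand, Chebyshev's inequality gives $\Pr(|\mathcal B_0|>2\eta r)\le1/(\eta r)\le\eta$. Proposition 4(c), with $m=\lceil2\eta r\rceil$, then yields

$$
\mathbb EF\le\eta r+K\{rL(2\eta r)^s/g+\eta r\log r\}\le Kr\,(r^s/g+\eta\log r).
$$

Comparing the two bounds proves the claim. ∎
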